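# A SHORT PROOF FOR FACILITY LOCATION WITH NOISY LABEL PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit metric Uncapacitated Facility Location (UFL) when an algorithm may query predicted cluster labels whose error rate is $\alpha<1/2$. The main label-prediction theorem of Anonymous (2027) asserts that a small sample of labels yields a $(1+\frac{4\alpha}{1-2\alpha})(1+\varepsilon)$-approximation. We give a short, self-contained proof of this guarantee. It uses one sample, estimates no cluster sizes, and handles label noise and sampling error in one chain of inequalities. The query complexity is $O(k\theta\varepsilon^{-2}\log(k|\mathcal F|/\delta))$, where $k$ is the number of clusters, $\theta$ their imbalance, $\mathcal F$ the set of facilities, and $\delta$ the failure probability. This is the bound that the original calculation derives, although the original statement prints it with $\varepsilon^2$ and $\delta$ exchanged. We also settle the printed bound. It holds for every fixed $\alpha>0$, even without the factor $1+\varepsilon$. At $\alpha=0$, no polynomial-time algorithm attains it unless W[1] has randomized fixed-parameter algorithms.

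## 1 INTRODUCTION

Metric facility location can be approximated within $1.488$ (Li, 2013), but not within a factor below $1.463$ under standard assumptions (Guha & Khuller, 1999). Predictions offer a way around such barriers. In clustering, approximately correct labels give ratios that tend to $1$ as the error rate tends to $0$, both in Euclidean space (Ergun et al., 2022; Nguyen et al., 2023) and in general metrics (Fan & Shin, 2025). Anonymous (2027), henceforth the *source paper*, brings this model to UFL and asks how few labels must be read.

Two lines of work underlie its answer. The first concerns robustness. Barak et al. (2024) show that corrupting an $\alpha$ fraction of the points degrades the 1-median by a factor of at most $1+\frac{4\alpha}{1-2\alpha}$, and Fan & Shin (2025) obtain the same factor for noisy labels. Like the source paper, both first bound how far the center moves and then convert that distance into cost.

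The second concerns sampling. A uniform sample can compare two candidate medians, because the difference of a client's distances to them is bounded (Indyk, 1999; see also Thorup, 2005). Carmel & Krauthgamer (2026) develop cost differences into a framework for coresets. Carmel et al. (2026) measure the error in a cost difference against the sum of the two costs, as we do below.

In this paper, we apply the cost-difference argument to both kinds of error at once.

### 1.1 Problem Setting

An instance has facilities $\mathcal F$ with opening costs $f_i\ge0$, a set $\mathcal C$ of $n$ clients, and a metric $d$ on $\mathcal F\cup\mathcal C$. Writing $d(j,S)=\min_{i\in S}d(i,j)$, we seek a nonempty $S\subseteq\mathcal F$ minimizing

$$\mathrm{cost}(S)=\mathrm{open}(S)+\mathrm{conn}(S),\qquad \mathrm{open}(S)=\sum_{i\in S}f_i,\qquad \mathrm{conn}(S)=\sum_{j\in\mathcal C}d(j,S).$$

Fix an optimum $S^*=\{o_1,\dots,o_k\}$ of cost $\mathrm{OPT}$, and let $X_t^*$ be the set of clients it assigns to $o_t$.

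### 1.2 Prediction Model and Our Contributions

**Noisy label predictions.** A predictor $\Pi:\mathcal C\to[k]$ defines clusters $X_t=\Pi^{-1}(t)$. It has error rate $\alpha<1/2$ if

$$|X_t\cap X_t^*|\ge(1-\alpha)\max\{|X_t|,|X_t^*|\}\qquad\text{for all }t\in[k].\tag{1}$$

A query reveals one value $\Pi(j)$. As in the source paper, the algorithm knows $k$ and $\theta=n/(ks_{\min})$, where $s_{\min}=\min_t|X_t|\ge1$. We abbreviate

$$R(\alpha)=1+\frac{4\alpha}{1-2\alpha}=\frac{1+2\alpha}{1-2\alpha}.$$

**The statement to be proved.** Theorem 1 of the source paper claims the ratio $(1+\varepsilon)R(\alpha)$, with probability $1-\delta$, from

$$O\Big(k\theta\max\Big\{\frac1\delta\log\frac{k|\mathcal F|}{\varepsilon^2},\ \log\frac k\delta\Big\}\Big)\tag{2}$$

queries. Its calculations (Appendices B and D there) actually end with $18\varepsilon^{-2}\log(k|\mathcal F|/\delta)$ samples per cluster, which corresponds to

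$$O\Big(\frac{k\theta}{\varepsilon^2}\log\frac{k|\mathcal F|}{\delta}\Big)\tag{3}$$

queries. We address both readings.

- **Theorem 1** proves the guarantee with (3), for all $\alpha\in[0,1/2)$ and with an absolute constant. This is our simplified proof.
- **Theorem 2** deduces the printed bound (2) for every fixed $\alpha>0$, with a constant depending on $\alpha$.
- **Theorem 3** rules out (2) in the remaining case $\alpha=0$, under a standard complexity assumption.

Our algorithm simplifies Algorithm 2 of the source paper. Some change is necessary, since that algorithm does not meet its stated guarantee (Lemma 3). We do not treat the source paper's other two prediction models.

**What becomes simpler.** The original argument takes two samples and uses five lemmas. They cover robustness of an exact center, sampling with known cluster sizes, estimating those sizes, hitting each cluster often enough, and sampling with estimated sizes. Two observations replace them.

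First, giving every sampled client the same weight $n/m$, where $m$ is the sample size, estimates each predicted cluster's connection cost without bias. We never need a cluster's size or the number of samples it receives.

Second, we compare the chosen facility directly with $o_t$, so the best facility for the predicted cluster never appears. Sampling then acts as a small increase in $\alpha$.

The direct comparison also avoids a gap in the original argument. An approximate minimizer for $X_t$ need not inherit the robustness of the exact minimizer, because a few distant mislabeled clients can dominate the cost of $X_t$.

## 2 PRELIMINARIES

For $X\subseteq\mathcal C$ and $i\in\mathcal F$, put $\mathrm{cost}(X,i)=f_i+\sum_{j\in X}d(i,j)$. Thus $\mathrm{OPT}=\sum_t\mathrm{cost}(X_t^*,o_t)$. Let $F^*=\mathrm{open}(S^*)$.

**Sampling.** Let $j_1,\dots,j_m$ be independent, uniformly random clients. For $g:\mathcal C\to\mathbb R$, write

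$$g(X)=\sum_{j\in X}g(j),\qquad \hat g(X)=\frac nm\sum_{\ell:\,j_\ell\in X}g(j_\ell).$$

Our only probabilistic tool is a standard Chernoff–Bernstein bound.

**Lemma 1.** *If $|g|\le D$ and $\eta\in(0,1]$, then for every $X\subseteq\mathcal C$,*

$$\Pr\big[g(X)>\hat g(X)+\eta|X|D\big]\le\exp\Big(-\frac{\eta^2m|X|}{4n}\Big).$$

**Large error rates.** When $\alpha\ge1/4$, we have $R(\alpha)\ge3$, and a classical greedy algorithm already meets the target. Barak et al. (2024) similarly discard predictions when the noise is large.

**Lemma 2** (Mettu & Plaxton, 2003)**.** *Metric UFL has a deterministic polynomial-time $3$-approximation that uses no predictions.*

In Theorem 1, this lemma serves only to keep the constant in (3) bounded as $\alpha\to1/2$. For completeness, Appendices A and B prove both lemmas.

## 3 LABEL PREDICTIONS

For each label, the algorithm opens the facility that looks cheapest on the weighted sample.

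---

**Algorithm 1** Facility Location from One Sample of Labels

**Require:** A UFL instance, query access to $\Pi$, and parameters $k,\theta,\varepsilon,\delta$

**Ensure:** A $(1+\varepsilon)R(\alpha)$-approximation with probability at least $1-\delta$

1. Set $\eta=\varepsilon/12$ and $m=\lceil4k\theta\eta^{-2}\ln(k|\mathcal F|/\delta)\rceil$.
2. Query the labels of $m$ independent, uniformly random clients $j_1,\dots,j_m$.
3. For each $t\in[k]$, choose $c_t\in\arg\min_{i\in\mathcal F}\big\{f_i+\frac nm\sum_{\ell:\,\Pi(j_\ell)=t}d(i,j_\ell)\big\}$.
4. **Return** the cheaper of $\{c_1,\dots,c_k\}$ and the solution of Lemma 2.

---

To see why this works, let $A$ and $B$ be the costs of serving $X_t^*$ from $c_t$ and from $o_t$, and let $D=d(c_t,o_t)$. Any client, however distant, affects the comparison of these two facilities by at most $D$. Wrong labels therefore distort it by at most $2\alpha|X_t^*|D$, and sampling distorts it by at most $2\eta|X_t^*|D$. The triangle inequality gives $|X_t^*|D\le A+B$. Since $c_t$ won the comparison,

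$$A-B\le2(\alpha+\eta)(A+B),\qquad\text{that is,}\qquad A\le R(\alpha+\eta)B.$$

Appendix C writes out these steps to prove our main result.

**Theorem 1.** *Let $\alpha\in[0,1/2)$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a solution of cost at most $(1+\frac{4\alpha}{1-2\alpha})(1+\varepsilon)\mathrm{OPT}$. It makes $O(k\theta\varepsilon^{-2}\log(k|\mathcal F|/\delta))$ queries.*

The algorithm does not need to know $\alpha$, and its running time is polynomial in the input size and $m$.

The inequality $|X_t^*|D\le A+B$ does not use the opening costs, so the analysis has slack proportional to $\alpha F^*$. If $F^*$ is large, this slack pays for the sampling error. If $F^*$ is small, the scaling and greedy augmentation technique of Charikar & Guha (2005) solves the instance well without labels. This removes $\varepsilon$ altogether.

**Theorem 2.** *Given $\alpha\in(0,1/2)$ and $\delta\in(0,1)$, one can find a solution of cost at most $R(\alpha)\mathrm{OPT}$, with probability at least $1-\delta$, using $O(k\theta\alpha^{-6}\log(k|\mathcal F|/\delta))$ queries. The running time is polynomial in the input size and this query bound. In particular, (2) holds for every fixed $\alpha>0$.*

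## 4 LOWER BOUNDS

This section justifies our two departures from the printed statement. Theorems 1 and 2 do not depend on it.

We begin with the algorithm. Algorithm 2 of the source paper samples $M_1=27k\theta\log(6k/\delta)$ clients without replacement. If $m_t$ of them have label $t$, it estimates $|X_t|$ by $n_t=nm_t/M_1$. It then takes a second sample and, with $S_t$ denoting the part labeled $t$, opens a facility minimizing $\sum_{j\in S_t}d(i,j)+|S_t|f_i/n_t$. Because $M_1$ does not grow as $\varepsilon$ shrinks, the estimates are too coarse.

**Lemma 3.** *For $\alpha=0$, $\delta=1/3$, and some constant $\varepsilon>0$, there is an instance on which that algorithm returns a solution costing more than $(1+\varepsilon)\mathrm{OPT}$ with probability above $1/2$. Enlarging its second sample does not help.*

We next show that no efficient algorithm attains (2) at $\alpha=0$. In Multicolored Independent Set, the vertices of a graph are partitioned into $k$ classes, and one seeks an independent set with one vertex from each class. This problem is W[1]-hard with parameter $k$ (Cygan et al., 2015, Chapter 13).

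**Theorem 3.** *Suppose that, for $\alpha=0$ and $\delta=1/3$, some algorithm achieves ratio $1+\varepsilon$ with query bound (2), in time polynomial in the input size and $1/\varepsilon$. Then Multicolored Independent Set on $N$ vertices has a randomized algorithm with one-sided error and running time $k^{O(k)}N^{O(1)}$.*

The proof adapts the standard reduction from Independent Set to Partial Vertex Cover (see Cygan et al., 2015). It removes the oracle by enumerating its answers, as in Ashtiani et al. (2016) and the source paper. The additional point is that at most $k$ of the answers need to be guessed.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A PROOF OF LEMMA 1

**Lemma 1.** If $|g|\le D$ and $\eta\in(0,1]$, then $\Pr[g(X)>\hat g(X)+\eta|X|D]\le\exp(-\eta^2m|X|/(4n))$.

*Proof.* The case $D=0$ is trivial, so scale to $D=1$. Put $p=|X|/n$ and $\lambda=\eta/2$. The independent variables $Z_\ell=g(j_\ell)\mathbf 1[j_\ell\in X]$ have mean $\mu=g(X)/n$ and second moment at most $p$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

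$$\mathbb E\,e^{\lambda(\mu-Z_\ell)}\le e^{\lambda\mu}(1-\lambda\mu+\lambda^2p)\le e^{\lambda^2p}.$$

The event in question is $\sum_\ell(\mu-Z_\ell)>\eta mp$. By Markov's inequality, its probability is at most $e^{mp(\lambda^2-\lambda\eta)}=e^{-\eta^2mp/4}$. □

## B PROOF OF LEMMA 2

**Lemma 2.** Metric UFL has a deterministic polynomial-time $3$-approximation.

The algorithm and the charging scheme are due to Mettu & Plaxton (2003).

*Proof.* Write $x^+=\max\{x,0\}$, and choose radii $r_i\ge0$ with $\sum_j(r_i-d(i,j))^+=f_i$. Scan the facilities by nondecreasing radius, and open $i$ unless an open facility lies within distance $2r_i$. Distinct members $s,s'$ of the resulting set $S$ satisfy $d(s,s')>2\max\{r_s,r_{s'}\}$. Moreover,

$$\mathrm{cost}(S)=\sum_j\pi_j,\qquad\text{where }\ \pi_j=d(j,S)+\sum_{s\in S}(r_s-d(s,j))^+.$$

For $j\in X_t^*$, let $a_j=\max\{r_{o_t},d(o_t,j)\}=d(o_t,j)+(r_{o_t}-d(o_t,j))^+$. Then $\sum_ja_j\le\mathrm{OPT}$, so it suffices to show $\pi_j\le3a_j$.

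The scan provides $s\in S$ with $r_s\le r_{o_t}$ and $d(s,o_t)\le2r_{o_t}$. Hence $r_s\le a_j$ and $d(s,j)\le3a_j$. By the separation property, at most one $s'\in S$ has $d(s',j)<r_{s'}$. If there is none, then $\pi_j\le3a_j$. Otherwise $\pi_j\le r_{s'}$. If $s'=s$, this is at most $a_j$. If $s'\ne s$, then $2r_{s'}<d(s,s')\le3a_j+r_{s'}$, so $r_{s'}<3a_j$. □

## C PROOF OF THEOREM 1

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 returns a solution of cost at most $(1+\varepsilon)R(\alpha)\mathrm{OPT}$. Its query complexity is (3).

*Proof.* The algorithm makes at most $m$ queries. If $\alpha\ge1/4$, step 4 gives ratio $3\le R(\alpha)$, so assume $\alpha<1/4$.

For each $t\in[k]$ and $i\in\mathcal F$, apply Lemma 1 to the set $X_t$ and the function $d(i,\cdot)-d(o_t,\cdot)$, whose absolute value is at most $d(i,o_t)$. Since $|X_t|/n\ge1/(k\theta)$, each bad event has probability at most $\delta/(k|\mathcal F|)$. With probability at least $1-\delta$ none occurs, and we assume this from now on.

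Fix $t$ and drop it from the notation. Put

$$g=d(c,\cdot)-d(o,\cdot),\qquad D=d(c,o),\qquad A=\mathrm{cost}(X^*,c),\qquad B=\mathrm{cost}(X^*,o).$$

Condition (1) gives $|X|\le2|X^*|$ and $2|X\cap X^*|\ge|X|+(1-2\alpha)|X^*|$. The latter says that $|X\triangle X^*|\le2\alpha|X^*|$. Therefore

$$\begin{aligned}
A-B&=f_c-f_o+g(X^*)\\
&\le f_c-f_o+g(X)+2\alpha|X^*|D&&(\because |g|\le D)\\
&\le f_c-f_o+\hat g(X)+2(\alpha+\eta)|X^*|D&&(\because\text{no bad event, and }|X|\le2|X^*|)\\
&\le2(\alpha+\eta)|X^*|D&&(\because\text{choice of }c)\\
&\le2(\alpha+\eta)(A+B-f_o)&&(\because D\le d(c,j)+d(o,j)\text{ for }j\in X^*).
\end{aligned}$$

As $2(\alpha+\eta)\le2/3$, rearranging gives $A\le R(\alpha+\eta)B-2\alpha f_o$. Also,

$$\frac{R(\alpha+\eta)}{R(\alpha)}=1+\frac{4\eta}{(1+2\alpha)(1-2\alpha-2\eta)}\le1+12\eta=1+\varepsilon.$$

Serving each $X_t^*$ from $c_t$ and summing over $t$, we conclude that

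$$\mathrm{cost}(\{c_1,\dots,c_k\})\le(1+\varepsilon)R(\alpha)\,\mathrm{OPT}-2\alpha F^*.\tag{4}$$

Dropping the last term proves the theorem. □

## D PROOF OF THEOREM 2

**Theorem 2.** Given $\alpha\in(0,1/2)$, the ratio $R(\alpha)$ is achievable with probability at least $1-\delta$ from $O(k\theta\alpha^{-6}\log(k|\mathcal F|/\delta))$ queries. In particular, (2) holds for every fixed $\alpha>0$.

*Proof.* By Lemma 2, we may assume $\alpha<1/4$, so $R(\alpha)<3$. We compute two solutions and return the cheaper.

The first comes from Algorithm 1 with accuracy parameter $\alpha^3/3$. By (4), with probability at least $1-\delta$ its cost is at most $R(\alpha)\mathrm{OPT}+\alpha^3\mathrm{OPT}-2\alpha F^*$. This suffices when $F^*\ge\alpha^2\mathrm{OPT}/2$.

The second uses no queries. Let $\Phi(S)=\frac3\alpha\mathrm{open}(S)+\mathrm{conn}(S)$. Run Lemma 2 with opening costs $3f_i/\alpha$, then add facilities one at a time as long as some addition decreases $\Phi$. The final set $T$ has $\Phi(T)\le3\Phi(S^*)$, so $\mathrm{open}(T)\le\alpha\Phi(S^*)$. Since adding $o_t$ does not decrease $\Phi$,

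$$\sum_{j\in X_t^*}\big(d(j,T)-d(o_t,j)\big)\le\frac3\alpha f_{o_t}.$$

Summing over $t$ gives $\mathrm{conn}(T)\le\Phi(S^*)$. When $F^*<\alpha^2\mathrm{OPT}/2$, it follows that

$$\mathrm{cost}(T)\le(1+\alpha)\Phi(S^*)\le(1+\alpha)\Big(1+\frac{3\alpha}2\Big)\mathrm{OPT}\le(1+4\alpha)\mathrm{OPT}\le R(\alpha)\mathrm{OPT}.$$

Finally, $\log(k|\mathcal F|/\delta)\le\delta^{-1}\log(k|\mathcal F|/\varepsilon^2)+\log(k/\delta)$ for all $\varepsilon,\delta\in(0,1)$. This gives (2) for fixed $\alpha$. □

## E PROOF OF LEMMA 3

**Lemma 3.** For $\alpha=0$, $\delta=1/3$, and some constant $\varepsilon>0$, Algorithm 2 of the source paper can fail with probability above $1/2$, even with an enlarged second sample.

*Proof.* We use $k=2$ and $\theta=1$, so that $M_1$, rounded to an integer, is a constant greater than $50$. Put $\gamma=1/(2M_1)$ and $\varepsilon=\gamma/4$.

Create two groups, each with $s$ clients and two facilities $a$ and $b$. Facility $a$ is free, and $b$ costs $(1-\gamma)s$. Within a group, $b$ is at distance $1$ from the clients and all other distances are $2$. Distances across groups are $10$. Opening the two $b$'s is optimal and costs $(4-2\gamma)s$. Let the labels be exact for this optimum.

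Suppose that both samples contain both labels and that $m_1\ne m_2$. As $s\to\infty$, any fixed number of sampled labels converge to independent fair coin flips. Hence this event has probability above $1/2$ for large $s$, for any second sample of size at least $10$.

On this event, each label selects a facility in its own group. The label with the smaller count has $n_t\le(1-2\gamma)s$. Per sampled client, its facility $a$ scores $2$, whereas $b$ scores $1+(1-\gamma)s/n_t>2$. That group therefore opens $a$, and the total cost is at least $(4-\gamma)s>(1+\varepsilon)(4-2\gamma)s$. □

## F PROOF OF THEOREM 3

**Theorem 3.** A polynomial-time algorithm attaining (2) for $\alpha=0$ and $\delta=1/3$ yields a randomized $k^{O(k)}N^{O(1)}$-time algorithm for Multicolored Independent Set.

*Proof.* Let the graph have nonempty classes $V_1,\dots,V_k$. Delete the edges inside classes, which are irrelevant. We may assume that $h\ge1$ edges remain.

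**The instance.** Each vertex $v$ is a facility of cost $1+\deg v$. There are two kinds of clients.

- Each class $V_t$ has $h$ padding clients, at distance $2$ from the facilities in $V_t$ and $4$ from the other facilities.
- Each edge is a client at distance $2$ from its endpoints, $3$ from the other facilities in $V_1$, and $4$ from the remaining facilities.

All other distances between distinct points are $2$. Every nonzero distance lies in $[2,4]$, so this is a metric.

A nonempty set $S$ that spans $e(S)$ edges covers $\sum_{v\in S}\deg v-e(S)$ edges. If it misses $z$ classes, then

$$\mathrm{cost}(S)\ge|S|+2hz+e(S)+(2k+3)h,$$

with equality when $z=0$. Since $|S|\ge k-z$, every solution costs at least $K=k+(2k+3)h$. Equality holds exactly for multicolored independent sets.

**The labels.** On a YES instance, fix an optimum $S^*$ and number its facilities by their classes. A padding client's label is its class. An edge's label is the class of its unique endpoint in $S^*$, or $1$ if it has no such endpoint.

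Here $n=(k+1)h$ and $s_{\min}\ge h$, so $k\theta\le k+1$. Set $\varepsilon=1/(2K)$. Because costs are integers, the assumed algorithm finds a solution of cost $K$ with probability at least $2/3$. Because $K=O(N^3)$, it makes at most $q=O(k\log N)$ queries.

**Removing the oracle.** Draw the algorithm's random bits once. Simulate it for every candidate value $s_{\min}\in\{h,\dots,n\}$ and every set $P\subseteq[q]\times\{1,2\}$ of size at most $k$. Each simulation maintains a vertex set $W$, initially empty, and answers queries as follows.

- For a padding client, answer with its class.
- If query number $\ell$ is an edge, first add its $b$-th endpoint to $W$ for each $(\ell,b)\in P$. Then answer with the class of an endpoint in $W$, or with $1$ if there is none.

Abort any simulation that exceeds the time or query bound. Accept if some simulation outputs a solution of cost $K$.

A NO instance is never accepted. On a YES instance, consider the run with the true oracle. Let $P$ record the first appearance of each vertex of $S^*$ that occurs as an endpoint of a queried edge. By induction on the queries, the simulation with this $P$ and the correct $s_{\min}$ reproduces that run. We thus accept with probability at least $2/3$.

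There are at most $n(2q+1)^k$ simulations, each taking polynomial time. Since $(\ln N)^k\le k!\,N$, the total running time is $k^{O(k)}N^{O(1)}$. □
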